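# The Minimax Sample Complexity of Additive Transfer Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive transfer bandit, each target mean is a sum of known functions of $n$ unknown sources, and only the sources can be sampled. We determine the minimax cost of learning a target mean to accuracy $\epsilon$ with confidence $1-\delta$. The answer holds for every additive transfer function, every dominated observation model and every $\delta\le1/4$. It is given by $n$ separate single-source problems, and it is tight up to a factor $1+\gamma$ in accuracy and $O(\gamma^{-2})$ in cost. In particular, sampling the sources independently and adding their reports matches every fully adaptive algorithm up to these factors. For $m$ targets and $\delta\le1/(mn)$, we show that $O(\log m)$ rounds of independent sampling come within a factor $O(\log m)$ of the optimal cost, whereas a single round can lose a factor $\Omega(m/\log m)$.

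## I. Introduction

This paper asks how many samples additive transfer requires. Neopane, Ramdas and Singh [1] introduced a model in which a learner pulls *source* arms in order to choose among *target* arms, whose means are known additive functions of the source means. Their T-LUCB algorithm adds up one confidence interval per source, and its sample complexity bound has one term per source. The bound can be polynomially suboptimal, and they ask whether a method for general transfer functions must pay for its generality.

We show that for learning a target mean in the worst case, generality costs only a constant. Treating the sources separately is optimal, provided that each solves the right problem. A source should control the *exponential moments* of its error and its cost, rather than certify an interval. Our main result converts any adaptive algorithm into one of this form.

**Some Motivating Examples.**

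- **Clinical trials.** Treatments are compared through a panel of assays, each contributing nonlinearly to the benefit. Prices may be set only after the trial.
- **Simulation.** Real-world performance is a sum over scenarios, each with its own simulators and costs. One would like to run the scenarios without communication.
- **Sensor networks.** A network counts the sensors whose mean reading is out of range, and each sensor decides for itself when to stop measuring.

**Paper Outline.** Section II defines the problem and Section III reviews earlier work. Section IV gives the algorithms, Section V states the results, and Section VI discusses what remains open. The appendices contain the proofs.

## II. Problem Setup

**Sources and targets.** Source $i\in[n]$ has an unknown parameter $\theta_i$ in a known set $\Theta_i$, and finitely many arms. Pulling its arm $e$ costs $c_e>0$ and returns a fresh observation with density $p_e(\cdot\mid\theta_i)$. The target means are
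$$\nu_a=\sum_{i=1}^n f_{a,i}(\theta_i),\qquad a\in[m],$$
for known functions $f_{a,i}:\Theta_i\to\mathbb R$. When $m=1$ we write $\nu$ and $f_i$. In [1], each source is a single arm of unit cost, and $f_{a,i}$ depends only on its mean.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-accurate with budget $N$* if, for every $\theta\in\prod_i\Theta_i$, with probability at least $1-\delta$ it spends at most $N$ and returns $\hat\nu$ with $\max_a|\hat\nu_a-\nu_a|\le\epsilon$. We write $N^*(\epsilon,\delta)$ for the infimum of such $N$ over all randomized adaptive algorithms.

By aborting, we may assume that an algorithm never exceeds its budget. Throughout, $\epsilon>0$, $\delta\le1/4$ and $L=\log(1/\delta)$. The symbols $c$, $C$, $O(\cdot)$ and $\Theta(\cdot)$ involve universal constants only. Definition 1 governs two best arm identification (BAI) problems.

**Selection with late prices.** There are arms $0,\dots,m$. Subtracting arm $0$ preserves additivity, so take $\nu_0=0$. After sampling, the learner must be able to name an $\epsilon$-optimal arm for $\nu-b$, for every price vector $b$. An infinite price removes an arm.

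Such a learner estimates $\nu_a$ within $\epsilon$: take the supremum of the rational prices at which it prefers arm $a$ to a free arm $0$. Conversely, $\epsilon$-accurate estimates give a $2\epsilon$-optimal choice, and an $\epsilon$-optimal one if $m=1$. For two arms, the complexity is therefore exactly $N^*(\epsilon,\delta)$.

**Dose selection.** If dose $d\in\mathbb R$ has mean $d\nu-d^2/2$, its suboptimality is $(d-\nu)^2/2$. The complexity of $\epsilon$-BAI is exactly $N^*(\sqrt{2\epsilon},\delta)$.

### A. Assumptions

We assume nothing about $f_{a,i}$ or $\Theta_i$. Our only assumption is domination: the densities are taken with respect to a fixed probability measure on a standard Borel space.

The sub-Gaussian model of [1] reduces to this case. Average two pulls of a $v$-sub-Gaussian arm and round the result, at random and without bias, to $v\mathbb Z$. The mean is unchanged, and by Hoeffding's lemma the variance proxy is at most $v^2/2+v^2/4$. So, up to a factor two in budget, the model is equivalent to its dominated submodel of laws on $v\mathbb Z$.

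## III. Related Work

The closest result is due to Lee and Valiant [2], who estimate the fraction of positive coins in a population. They reduce fully adaptive lower bounds to single-coin ones. When the bias distributions are known, they show that a single-coin linear program is optimal up to constants at constant confidence. Our theorem covers heterogeneous sources, arbitrary real-valued functions, worst-case parameters and all confidence levels.

Without adaptive sampling, Juditsky and Nemirovski [3] obtain near-optimal estimators from a duality between exponential moments and Hellinger affinity. Polyanskiy and Wu [4] use duality for separable functionals with one observation per coordinate. We use the same kind of duality for each source. The new difficulty is that the algorithm designs the experiment and may behave arbitrarily when it fails.

Among bandit results, [1] and [5] give upper bounds for structured BAI, and [6] gives asymptotic guarantees for general partitions. The finite-confidence bound of Chen et al. [7] for general problems can exceed their lower bound by a factor polynomial in $n$. Sharper results use linearity [8] or smoothness [9]. Those bounds are instance-dependent, while ours are minimax.

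In query complexity, computing $n$ copies of a Boolean function costs $\Theta(n)$ times the expected cost of one copy at error $1/n$ [10]. The same holds for their parity [11] and their majority [12]. Suruga [13] gives exact amortized results. Ben-David and Blais [14] tensorize a score that is discounted exponentially by cost, and Lemma 2 uses the same kind of multiplicativity. We also borrow the cut-and-paste identity of Bar-Yossef et al. [15].

### A. Subsumed Settings

**Query complexity.** Let $\theta_i$ be a string, and let each arm reveal one of its letters, with or without noise.

**Unknown components.** An unknown link for source $i$ can be made part of $\theta_i$. A costly direct measurement of that component is then one more arm.

## IV. Algorithm

**One target.** A *procedure* for source $i$ is a randomized sequential rule that pulls only arms of that source. It stops almost surely, having spent $\tau$, and issues a report. For procedures that report a real number $Y$, define
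$$\varphi_i(K,\epsilon,N)=\log\inf_{\text{procedures}}\ \sup_{\theta\in\Theta_i,\ \sigma=\pm1}\mathbb E_\theta\exp\Big(K\Big[\frac{\tau}{N}+\min\Big\{\frac{\sigma(Y-f_i(\theta))}{\epsilon},\,1\Big\}\Big]\Big).\tag{1}$$
We call the exponential in (1) a *score*. Our complexity measure is
$$H(\epsilon,\delta)=\inf\Big\{N>0:\ \sum_{i=1}^n\varphi_i(K,\epsilon,N)\le K-\log\frac8\delta\ \text{ for some }K\ge2\Big\}.\tag{2}$$

> **Algorithm 1: Independent Transfer.** Take $K$ and $N$ satisfying the condition in (2). Choose procedures whose worst-case expected scores have product at most $\delta e^K/7$. Run them independently and return $\hat\nu=\sum_iY_i$.

**Many targets.** For parameters $\beta,\lambda>0$, put
$$\ell_\sigma(x)=\begin{cases}\sigma\beta x/\epsilon,&|x|\le6\epsilon,\\ 6\beta,&|x|>6\epsilon.\end{cases}$$
Given a nonempty active set $\mathcal A\subseteq[m]$, let $J=\{0\}\cup(\mathcal A\times\{\pm\})$, with weights $\omega_0=1/2$ and $\omega_{a,\sigma}=1/(4|\mathcal A|)$.

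A procedure now reports *anchors* $Z_a\in[-\infty,\infty]$ and real *offsets* $P_j$ with $\sum_j\omega_jP_j=0$. Its scores are
$$S_0=e^{\lambda\tau-P_0},\qquad S_{a,\sigma}=e^{\lambda\tau+\ell_\sigma(Z_a-f_{a,i}(\theta))-P_{a,\sigma}},$$
and we set
$$\psi_i(\mathcal A)=\inf_{\text{procedures}}\ \sup_{\theta\in\Theta_i,\ j\in J}\mathbb E_\theta S_j.\tag{3}$$
Given $0<\gamma\le1/26$ and $N_1>0$, the algorithm uses
$$u=\log\frac{40mn}{\gamma\delta},\qquad\beta=\frac u\gamma,\qquad\lambda=\frac u{N_1},\qquad K=\frac\beta2+12u.\tag{4}$$

> **Algorithm 2: Transfer in Rounds.** Start with $\mathcal A=[m]$. While $\mathcal A\ne\emptyset$:
> 1. On fresh samples, independently run procedures whose worst-case expected scores have product at most $e^u\prod_i\psi_i(\mathcal A)$.
> 2. Let $Z_a$ and $P_j$ be the sums of the reports. Set $\mathrm{LCB}_a=Z_a-(K+P_{a,+})\epsilon/\beta$ and $\mathrm{UCB}_a=Z_a+(K+P_{a,-})\epsilon/\beta$.
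> 3. For each $a\in\mathcal A$ whose interval has radius at most $(1+26\gamma)\epsilon$, output the midpoint and remove $a$ from $\mathcal A$.

## V. Results

We begin with correctness.

**Theorem 1.** Let $m=1$. Algorithm 1 is $(\epsilon,\delta)$-accurate with budget $N$.

The main result is the converse.

**Theorem 2 (Minimax sample complexity).** Let $m=1$ and $\gamma\in(0,1]$. Suppose that some algorithm is $(\epsilon,\delta)$-accurate with budget $N>0$. Then, for $K=16L/\gamma$ and a universal constant $C$,
$$\sum_{i=1}^n\varphi_i\big(K,(1+\gamma)\epsilon,CN/\gamma^2\big)\le K-\log\frac8\delta.$$
Consequently,
$$\frac{\gamma^2}{C}\,H\big((1+\gamma)\epsilon,\delta\big)\ \le\ N^*(\epsilon,\delta)\ \le\ H(\epsilon,\delta).$$

No logarithm of $n$, $1/\epsilon$ or $1/\delta$ is lost. By Section II, the theorem also gives the complexity of dose selection and of two-arm selection with late prices, for every additive transfer function.

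For any number of targets, we obtain the following.

**Theorem 3.** With the parameters (4), consider the condition
$$\sum_i\log\psi_i(\mathcal A)\le\beta/2+9u\quad\text{for every nonempty }\mathcal A\subseteq[m].\tag{5}$$

(i) Under (5), Algorithm 2 is $((1+26\gamma)\epsilon,\delta)$-accurate with budget $RN_1/\gamma$. It can be stopped after $R=1+\lfloor\log m/\log(1+\gamma)\rfloor$ rounds.

(ii) If some algorithm is $(\epsilon,\delta)$-accurate with budget $N>0$, then (5) holds with $N_1=262uN/(\gamma L)$.

For fixed $\gamma$ and $\delta\le1/(mn)$, the single-source quantities (3) thus determine $N^*$ within a factor $O(\log2m)$, up to the slack in accuracy. Appendix A shows that one round does not suffice.

### A. Instantiations of Theorem 2

**Linear transfer.** Take unit-variance Gaussian arms of unit cost and $f_i(\mu_i)=A_i\mu_i$. The mean of $\lceil N|A_i|/(8\|A\|_1)\rceil$ pulls gives
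$$\sum_i\varphi_i\le \frac K8+\frac{Kn}N+\frac{4K^2\|A\|_1^2}{N\epsilon^2}.$$
Hence $H=O(n+\|A\|_1^2L/\epsilon^2)$, the classical rate. With unit weights its leading term is $n^2L/\epsilon^2$, while the worst-case T-LUCB bound is of order $n^3L/\epsilon^2$.

**Property counting.** Take $n$ copies of an arbitrary source and $f_i(\theta)=\mathbf 1\{\theta\in\mathcal C\}$. Let $T(\xi)$ be the least worst-case expected cost of deciding whether $\theta\in\mathcal C$ with error probability $\xi$.

**Corollary 1.** Let $\epsilon\ge1/4$ and $L\le n/16$, and suppose that
$$\xi:=\frac{L}{n(\cosh(L/\epsilon)-1)}\le\frac1{16}.$$
Then $N^*(\epsilon,\delta)=\Theta(n\,T(\xi))$.

For exact counting this is $\Theta(nT(\delta/n))$, the form found in [10]–[12]. For $\epsilon$ of order $\sqrt{nL}$ it is $\Theta(nT(1/4))$. The corollary gives the whole transition between the two, for every source. For unit-variance Gaussian means at distance at least $\Delta\le1$ from a threshold, it reads $\Theta(n\Delta^{-2}\log(1/\xi))$.

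## VI. Conclusion

Learning one target mean reduces to one problem per source, at constant-factor cost and at every confidence level. Learning many targets costs logarithmic factors more.

Our guarantees are worst-case over a product of parameter sets. When prices are known in advance, selection can be cheaper than estimation, and we do not characterize that case. In particular, we do not settle the instance-dependent TopK conjecture of [1]. We have not optimized the constants or studied the computation of (1) and (3). It also remains open whether one round suffices for many targets when every source is a single arm.

## Appendix A. Comparison with Single-Round Sampling

**Proposition 1.** For every $m\ge2$ and all large $n$, there is a problem and an $\epsilon$ such that $N^*(\epsilon,1/4)=O(n\log m)$. Yet any $(2\epsilon,1/4)$-accurate algorithm that runs independent procedures needs budget above $mn/8$, however it combines their data.

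*Proof.* Let $\Theta_i=\{0,\dots,m\}$. Arm $a$ of source $i$ returns $\mathbf 1\{\theta_i=a\}$ at unit cost. Let $\nu_a=|\{i:\theta_i=a\}|$ and $\epsilon=c\sqrt n$.

For the upper bound, first pull each arm $a$ at $\lceil n/m\rceil$ random sources. For large $n$, this gives estimates $\tilde\nu_a\ge0$ that are all within $n/m$ of $\nu_a$ with probability $7/8$. Next pull arm $a$ at $\lceil C(\tilde\nu_a+n/m)\log m\rceil$ sources drawn with replacement. The total cost is $O(n\log m)$. Each rescaled sample mean has variance at most $n/(C\log m)$ and summands at most $m$. Bernstein's inequality and a union bound give the required accuracy.

For the lower bound, consider $\theta=0$. By Chebyshev's inequality, a budget of $mn/8$ forces the expected number of distinct arms pulled to be at most $mn/4$. So, for some $a$, at most $n/4$ sources pull arm $a$ in expectation.

Now draw each $\theta_i$ uniformly from $\{0,a\}$. A procedure behaves as it does under $\theta_i=0$ until it pulls arm $a$. So with probability $1-o(1)$, at least $n/2$ sources never pull it. Their parameters remain independent and uniform given the data. The success probability is therefore $O(c)+o(1)$, which is below $3/4$ for small $c$. ∎

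## Appendix B. Proofs of Results

### A. Miscellaneous Results

**Amplification.** The coordinatewise median of an odd number $k$ of runs of an $(\epsilon,\delta)$-accurate algorithm fails with probability at most
$$(4\delta(1-\delta))^{k/2}\le\delta^{k/10}.\tag{6}$$

*Proof of Theorem 1.* Let $\Psi_i$ be the worst-case expected score of procedure $i$, let $\Psi=\prod_i\Psi_i$, and put $x_i=(Y_i-f_i(\theta_i))/\epsilon$.

The average of the two scores is at least $e^{K\tau_i/N}$. By independence and Markov's inequality, each of the events
$$\sum_i\tau_i>N,\qquad\sum_i\min\{x_i,1\}>1,\qquad\sum_i\min\{-x_i,1\}>1$$
has probability at most $\Psi e^{-K}$.

The average score is always at least $1$, and it is at least $e^K/2$ when $|x_i|>1$. Hence $\mathbb P(|x_i|>1)\le4e^{-K}(\Psi_i-1)$. These probabilities sum to at most $4\Psi e^{-K}$.

Outside all these events the algorithm succeeds within its budget. Their total probability is at most $7\Psi e^{-K}\le\delta$. ∎

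For Theorem 2 we use a *paired* version of (3). It has one target, $J=\{+,-\}$, weights $1/2$, and no score $S_0$. Lemmas 1 and 2 apply to both versions. In both, $\ell_++\ell_-\ge0$ gives
$$\sum_j\omega_jS_j\ge\prod_jS_j^{\omega_j}\ge e^{\lambda\tau}.\tag{7}$$
Since a procedure may stop at once, $1\le\psi_i\le e^{6\beta}$.

**Lemma 1.** $\psi_i$ is the supremum of its values over finite subsets of $\Theta_i$.

*Proof.* This is the usual compactness argument for decision rules [16]. Let $\mathcal R$ be the closure of the set of reports when all coordinates range over $[-\infty,\infty]$. The scores extend to lower semicontinuous functions on $\mathcal R$.

Describe a rule by two objects for each finite arm sequence $\mathbf e$, both functions of the observations seen so far. The first is the probability $r_{\mathbf e}$ of beginning with the pulls $\mathbf e$. The second is the subprobability measure $s_{\mathbf e}$ on $\mathcal R$ of making those pulls, stopping and reporting. Possibly nonterminating rules correspond to the nonnegative solutions of
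$$r_\emptyset=1,\qquad r_{\mathbf e}=s_{\mathbf e}(\mathcal R)+\sum_{e'}r_{\mathbf ee'}\quad\text{a.e.}$$
By domination, this set is compact in the product of the weak* topologies. For each $\theta$, the probability of at least $t$ pulls is continuous, and $\mathbb E_\theta[S_j;\text{stop}]$ is lower semicontinuous.

Let $\psi$ exceed the supremum in the statement. For each $\theta$, consider the closed set of rules satisfying, for all $j$ and $t$,
$$\mathbb E_\theta[S_j;\text{stop}]\le\psi,\qquad\mathbb P_\theta(\text{at least }t\text{ pulls})\le\psi e^{-\lambda t\min_ec_e}.$$
By (7), any finitely many of these sets intersect, so all of them do. A rule in the intersection stops almost surely. Its offsets are almost surely finite, because an infinite offset in $\mathcal R$ forces some $P_j=-\infty$ and hence an infinite score. ∎

From now on the sets $\Theta_i$ are finite. Fix an algorithm that never spends more than $N$. Its *transcript* $h$ consists of its random seed and its observations. Let $dh$ be the law of $h$ when all observations come from the dominating measure.

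Let $\Lambda_i(\theta)$ be the likelihood of the observations from source $i$. Under a product prior $\pi=\bigotimes_i\pi_i$, the transcript has density
$$q^\pi(h)=\prod_iq_i^\pi(h),\qquad q_i^\pi=\sum_\theta\pi_i(\theta)\Lambda_i(\theta).\tag{8}$$
The posterior is again a product.

Given product priors $(\pi^j)_{j\in J}$ and anchors $z_{a,i}$, write $q^j=q^{\pi^j}$, $w^0=q^0$ and
$$w^{a,\sigma}(h)=q^{a,\sigma}(h)\ \mathbb E_{\pi^{a,\sigma}}\Big[\exp\sum_i\ell_\sigma\big(z_{a,i}-f_{a,i}(\theta_i)\big)\ \Big|\ h\Big].$$

**Lemma 2.** Suppose that for every choice of product priors there are a measurable set $\mathcal G$ of transcripts and a subprobability density $\bar q$ such that:

(a) each $h\in\mathcal G$ has anchors with $\prod_jw^j(h)^{\omega_j}\le G\,\bar q(h)$;

(b) $\int_{\mathcal G^c}\prod_j(q^j)^{\omega_j}\,dh\le e^{-\lambda N}/2$.

Then $\prod_i\psi_i\le2Ge^{\lambda N}$.

*Proof.* For nonnegative vectors $y^j$ on $\Theta_i$, let
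$$V_i(y)=\inf\sum_j\omega_j\sum_\theta y^j(\theta)\,\mathbb E_\theta S_j,$$
where the infimum is over procedures with finite expected scores. Optimizing over constant shifts of the offsets turns the weighted arithmetic mean over $j$ into the weighted geometric mean. Therefore
$$V_i(y)\le\psi_i\prod_j\|y^j\|_1^{\omega_j}.\tag{9}$$

The vectors of expected scores form a convex set. This set misses the open orthant on which every coordinate is below $\psi_i$. Separation gives $y$ with $\sum_j\omega_j\|y^j\|_1=1$ and $V_i(y)\ge\psi_i$. By (9) and the equality case of AM–GM, each $y^j$ is a probability vector. Take $\pi_i^j=y^j$.

A procedure may first pull arm $e$ and then continue nearly optimally. Thus
$$V_i(y)\le e^{\lambda c_e}\int V_i\big(y\,p_e(x\mid\cdot)\big)\,dx.\tag{10}$$
To select the continuation measurably, take a countable family of procedures with dense score vectors. Use the best of its first $k$ members, and let $k\to\infty$ by dominated convergence.

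Put $W(h)=\prod_iV_i\big((\pi_i^j\Lambda_i)_j\big)$ and $\Psi=\prod_i\psi_i$. Initially $W=\Psi$, and each pull changes only one factor. Applying (10) along the algorithm gives
$$\Psi\le e^{\lambda N}\int W(h)\,dh.$$

On $\mathcal G$, bound each $V_i$ by stopping at once with the given anchors. This gives $W\le\prod_j(w^j)^{\omega_j}\le G\bar q$. Off $\mathcal G$, use (9), which amounts to restarting the optimal procedures. This gives $W\le\Psi\prod_j(q^j)^{\omega_j}$.

Hence $\Psi\le Ge^{\lambda N}+\Psi/2$. Since $\Psi$ is finite, the lemma follows. ∎

The next lemma is a converse to Chernoff's bound. Its proof follows the Hoffmann-Jørgensen argument [17].

**Lemma 3.** Let $X_1,\dots,X_n$ be independent and finitely valued, with
$$\mathbb P\Big(\Big|\sum_iX_i-x\Big|>\epsilon\Big)\le\eta\le e^{-12\beta}/100.$$
Then there are *centers* $\zeta_i$ with $\sum_i\mathbb P(|X_i-\zeta_i|>2\epsilon)\le5\eta$. Moreover, whenever $|z_i-\zeta_i|\le4\epsilon$ for all $i$,
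$$\mathbb E\exp\sum_i\ell_\sigma(z_i-X_i)\le4\exp\Big(\beta+\frac{\sigma\beta}\epsilon\Big(\sum_iz_i-x\Big)\Big).$$

*Proof.* We use Lévy's inequalities [17, Proposition 2.3]. For independent symmetric $D_i$, both $\max_i|D_i|$ and $\max_k|D_1+\dots+D_k|$ exceed $t$ with probability at most $2\mathbb P(|\sum_iD_i|>t)$.

Take $D_i=X_i-X_i'$ with independent copies $X'_i$. Then $\mathbb P(\max_i|D_i|>2\epsilon)\le4\eta$, so
$$\sum_i\mathbb P(|D_i|>2\epsilon)\le-\log(1-4\eta)\le5\eta.$$
Choose a value $\zeta_i$ of $X_i'$ for which $\eta_i:=\mathbb P(|X_i-\zeta_i|>2\epsilon)\le\mathbb P(|D_i|>2\epsilon)$. This proves the first claim.

Let $\tilde X_i$ be $X_i$ conditioned on $|X_i-\zeta_i|\le2\epsilon$, and let $U=\sum_i\tilde X_i-x$. Then $\mathbb P(|U|>\epsilon)\le2\eta$.

The symmetrized walk $\sum_i(\tilde X_i-\tilde X_i')$ has steps of size at most $4\epsilon$. By Lévy's inequality after reordering, from any starting index it moves more than $2\epsilon$ with probability at most $8\eta$. The first such move has size at most $6\epsilon$. Restarting after each move shows that the walk ends beyond $6k\epsilon$ with probability at most $(8\eta)^k$. Hence, for $k\ge1$,
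$$\mathbb P(|U|>(1+6k)\epsilon)\le2(8\eta)^k.$$
It follows that
$$\mathbb Ee^{\beta|U|/\epsilon}\le e^\beta\Big(1+2\eta e^{6\beta}+2\sum_{k\ge1}(8\eta e^{12\beta})^k\Big)\le2e^\beta.$$

Finally, put $M_i=\mathbb Ee^{\sigma\beta(z_i-\tilde X_i)/\epsilon}$. Since $|z_i-\tilde X_i|\le6\epsilon$, we have $M_i\ge e^{-6\beta}$ and
$$\mathbb Ee^{\ell_\sigma(z_i-X_i)}\le M_i+\eta_ie^{6\beta}\le M_i(1+\eta_ie^{12\beta}).$$
The last factors have product at most $2$. Also $\prod_iM_i\le2e^\beta e^{\sigma\beta(\sum_iz_i-x)/\epsilon}$. ∎

### B. Results for Additive Transfer Functions

Suppose that the algorithm fails with probability at most $\eta^2$. Call $h$ *reliable* for $\pi$ if $q^\pi(h)>0$ and the posterior probability of failure is at most $\eta$. By Markov's inequality, unreliable transcripts have $q^\pi$-probability at most $\eta$. At a reliable transcript, Lemma 3 applies to the posterior with $X_i=f_{a,i}(\theta_i)$ and $x=\hat\nu_a$.

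*Proof of Theorem 2.* Put
$$\beta=\frac K{1+\gamma},\quad\eta=e^{-13K},\quad N_1=\frac{4200N}\gamma,\quad N'=\frac{8N_1}\gamma,\quad\lambda=\frac K{N'}.$$
Note that $K\ge22$. By (6), there is an algorithm with budget $N_1$, accuracy $\epsilon$ and failure probability at most $\eta^2$. We apply the paired version of Lemma 2 to it.

**Step 1: the good transcripts.** For $s\in\{\pm\}^n$, let $\pi^s=\bigotimes_i\pi_i^{s_i}$, with transcript density $q^s$. By (8), $q^sq^{-s}=q^+q^-$. Cauchy–Schwarz therefore gives, for every $s$,
$$\int_{h\text{ unreliable for }\pi^s}\sqrt{q^+q^-}\,dh\le\sqrt\eta.$$
Let $\mathcal G$ consist of the transcripts that are reliable for $\pi^+$, for $\pi^-$, and for more than half of the $\pi^s$. Averaging over $s$ gives
$$\int_{\mathcal G^c}\sqrt{q^+q^-}\,dh\le4\sqrt\eta\le e^{-\lambda N_1}/2.$$
This is condition (b).

**Step 2: common anchors.** Fix $h\in\mathcal G$. Let $X_i^\pm$ be independent variables having the posterior laws of $f_i(\theta_i)$ under $\pi^\pm$. Let $\zeta_i^\pm$ be their centers from Lemma 3.

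More than half of the sign vectors are reliable. So for each $i$, two reliable sign vectors differ only in coordinate $i$. With probability at least $1-2\eta$, both corresponding sums are within $\epsilon$ of $\hat\nu$, and then $|X_i^+-X_i^-|\le2\epsilon$.

With probability at least $1-10\eta$, both variables are within $2\epsilon$ of their centers. Since $12\eta<1$, we obtain $|\zeta_i^+-\zeta_i^-|\le6\epsilon$.

Let $z_i$ be the midpoint of the two centers. Lemma 3 applies to both signs, and the terms $\pm(\sum_iz_i-\hat\nu)$ cancel:
$$\sqrt{w^+w^-}\le4e^\beta\sqrt{q^+q^-}.$$
This is condition (a). By Lemmas 1 and 2, and since $\beta\le K-\gamma K/2$,
$$\sum_i\log\psi_i\le\log8+\beta+\gamma K/8\le K-6L+\log8.\tag{11}$$

**Step 3: removing the anchors.** Given a paired procedure, report $Y=Z-\epsilon P_+/\beta$, or $0$ if $Z$ is infinite. Let $S'_\sigma$ be its score in (1) with parameters $(K,(1+\gamma)\epsilon,N')$. Put $\bar S=(S_++S_-)/2$, which is at least $1$.

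If $|Z-f_i(\theta)|\le6\epsilon$, then $S'_\sigma\le S_\sigma$. Otherwise $S'_\sigma\le e^{\lambda\tau+K}$ and $\bar S\ge e^{\lambda\tau+6\beta}$. In both cases
$$S'_\sigma\le S_\sigma+\chi(\bar S-1),\qquad\chi=\frac{e^K}{e^{6\beta}-1}\le2e^{-2K}.$$
Thus $e^{\varphi_i}\le1+(1+\chi)(\psi_i-1)\le\psi_i^{1+\chi}$. Together with (11),
$$\sum_i\varphi_i\le K-6L+3\le K-\log(8/\delta).$$
This proves the first claim with $C=33600$. The second follows from it and Theorem 1. ∎

*Proof of Theorem 3(i).* In a given round, the product over sources of the $j$-th scores has expectation at most $e^{K-2u}$. So, except with probability $(2m+1)e^{-2u}$, all these products are at most $e^K$. Assume that this holds, and let $\tau$ be the total cost of the round.

By (7), $\lambda\tau\le K$, so $\tau\le N_1/\gamma$. The score $S_0$ gives $-P_0\le K$.

Let $r_a$ be the radius of interval $a$. Let $n_a$ count the sources whose anchor for $a$ errs by more than $6\epsilon$. Averaging the logarithms of the two score inequalities for $a$ gives
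$$r_a=\frac\epsilon\beta\Big(K+\frac{P_{a,+}+P_{a,-}}2\Big)\ge6\epsilon n_a\ge0.$$
A removed target has $r_a\le2\epsilon$, so $n_a=0$. Its two score inequalities then imply $\mathrm{LCB}_a\le\nu_a\le\mathrm{UCB}_a$.

By the constraint on the offsets, the average radius is
$$(K-P_0)\epsilon/\beta\le2K\epsilon/\beta=(1+24\gamma)\epsilon.$$
Since $(1+\gamma)(1+24\gamma)\le1+26\gamma$, the active set shrinks by a factor of at least $1+\gamma$. There are thus at most $\min\{m,R\}$ rounds. The total failure probability is at most $3m^2e^{-2u}\le\delta$. ∎

*Proof of Theorem 3(ii).* Put $\eta=e^{-13\beta}$. By (6), there is an algorithm with budget $N_1$ and failure probability at most $\eta^2$. We verify the conditions of Lemma 2.

For an index $(a,\sigma)$ and $\kappa\in[0,1]$, define
$$\pi^{(\kappa)}=\bigotimes_i\big((1-\kappa)\pi_i^0+\kappa\pi_i^{a,\sigma}\big),\qquad\rho_i=\frac{q_i^{a,\sigma}}{q_i^0}.$$
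The log-likelihood ratio of $\pi^{(\kappa)}$ against $\pi^0$ is
$$A(\kappa)=\sum_i\log(1-\kappa+\kappa\rho_i).$$
Divide $[0,1-\gamma]$ into $\lceil n/\gamma\rceil$ equal steps. On this interval $A'\ge-n/\gamma$, so $A$ drops by at most $1$ between consecutive grid points.

**Step 1: the good transcripts.** Let $\mathcal G$ consist of the transcripts with $q^0>0$ such that, for every $(a,\sigma)$:

- all $\rho_i\le e^{4u}$, and $A(1-\gamma)\le4u$;
- $h$ is reliable for $\pi^{(\kappa)}$ at each grid point with $A(\kappa)\ge-3\beta$.

Under $q^0$, each requirement of the first kind fails with probability at most $e^{-4u}$, by Markov's inequality for likelihood ratios. Each of the second kind fails with probability at most $e^{3\beta}\eta\le e^{-4u}$. There are at most $8mn/\gamma$ requirements, so $\mathcal G^c$ has $q^0$-probability at most $e^{-3u}$.

As $\omega_0=1/2$, Hölder's inequality bounds the integral in (b) by $e^{-3u/2}\le e^{-\lambda N_1}/2$.

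**Step 2: common anchors.** Fix $h\in\mathcal G$ and $(a,\sigma)$. Since $A(0)=0$, the transcript is reliable for $\pi^0$. Let $z_i$ be the resulting centers of $f_{a,i}(\theta_i)$, chosen to be the same for both signs.

At any grid point, the posterior of source $i$ gives its $\pi^0$-component a weight of at least $\gamma e^{-4u}\ge e^{-5u}$. It therefore puts mass above $5\eta$ within $2\epsilon$ of $z_i$. So at every reliable grid point, the centers are within $4\epsilon$ of the $z_i$.

**Step 3: extrapolating to $\kappa=1$.** Define
$$B(\kappa)=\sum_i\log\sum_\theta\frac{\pi_i^{(\kappa)}(\theta)\Lambda_i(\theta)}{q_i^0}e^{\ell_\sigma(z_i-f_{a,i}(\theta))}-\frac{\sigma\beta}\epsilon\Big(\sum_iz_i-\hat\nu_a\Big).$$
This function is concave on $[0,1]$. By Lemma 3, $B(\kappa)\le A(\kappa)+\beta+2$ at grid points with $A(\kappa)\ge-3\beta$.

Also $B(0)\ge-\beta-1$. Indeed, with posterior probability at least $1/2$ under $\pi^0$, every term is within $2\epsilon$ of its center and $|\nu_a-\hat\nu_a|\le\epsilon$.

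*Case 1: some grid point has $A<1-3\beta$.* The first such point $\kappa$ has $A(\kappa)\ge-3\beta$. Hence $B(\kappa)\le3-2\beta\le B(0)$. By concavity, $B(1)\le B(\kappa)\le0$.

*Case 2: there is no such point.* Then $B(1-\gamma)\le4u+\beta+2$. By concavity and $\gamma\beta=u$,
$$B(1)\le\frac{B(1-\gamma)-\gamma B(0)}{1-\gamma}\le\beta+14u.$$

In both cases,
$$w^{a,\sigma}\le q^0\exp\Big(\beta+14u+\frac{\sigma\beta}\epsilon\Big(\sum_iz_i-\hat\nu_a\Big)\Big).$$
The signed terms cancel in the geometric mean. So (a) holds with $\bar q=q^0$ and $G=e^{\beta/2+7u}$. Lemmas 1 and 2 now give (5). ∎

### C. Results for Instantiations

*Proof of Corollary 1.* Write $f=\mathbf 1\{\theta\in\mathcal C\}$.

**Lower bound.** Let $N$ be an admissible budget. Apply Theorem 2 with $\gamma=1$, so that $K=16L\le n$. It gives a procedure whose expected scores are at most $e^{K/n}\le1+32L/n$. The average of its two scores is at least $e^{K\tau/(CN)}$, so Jensen's inequality gives $\mathbb E\tau\le CN/n$.

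If $|Y-f|\ge1/2$, the average score is at least
$$1+\tfrac12(\cosh(4L/\epsilon)-1)\ge1+8(\cosh(L/\epsilon)-1).$$
Rounding $Y$ therefore decides membership with error at most $4\xi\le1/4$. By (6), the majority of 21 runs has error at most $\xi$. Hence $T(\xi)\le21CN/n$.

**Upper bound.** Let $\xi_0=\xi^{C_0}$ for a large constant $C_0$. By (6), there is a test with error $\xi_0/2$ and expected cost $O(T(\xi))$. Restart it whenever it would exceed twice this cost. Its error is then at most $\xi_0$, and its number of attempts has geometric tails. Thus $O(n)$ tests cost $O(nT(\xi))$, except with probability $e^{-n}\le\delta^{16}$.

*Case 1: $\epsilon\le32L$.* Test each source once and add the answers. Here $\xi=O((L/n)e^{-L/\epsilon})$, so $n\xi_0e^{3L/\epsilon}\le L$ for large $C_0$. By Chernoff's bound, more than $\epsilon$ tests err with probability at most
$$\exp(n\xi_0e^{3L/\epsilon}-3L)\le\delta^2.$$

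*Case 2: $\epsilon>32L$.* We use randomized telescoping [18]. Let $G_j$ be the majority of the first $2j+1$ tests of a source, so that $\mathbb P(G_j\ne f)\le\xi_0(4\xi_0)^j$. Put $k=\lfloor\log_2(\epsilon/(32L))\rfloor$. Draw $M\in\{0,\dots,k\}$ with $\mathbb P(M\ge j)=2^{-j}$ for $j\le k$, and report
$$Y=G_0+\sum_{j=1}^M2^j(G_j-G_{j-1}).$$
Since $\mathbb EY=\mathbb EG_k$, the bias is at most $64\xi_0L/\epsilon$. The triangle inequality in $L^2$ gives $\mathbb E(Y-f)^2=O(\xi_0)$. Also $|Y-f|\le\epsilon/(16L)$.

As $\xi\le2\epsilon^2/(nL)$, a large $C_0$ makes $n\xi_0\le c\epsilon^2/L$ for a small constant $c$. The total bias is then at most $\epsilon/2$. By Bernstein's inequality, the sum of the reports is within $\epsilon/2$ of its mean, except with probability $\delta/2$. Finally, the total number of tests is $O(n)$, except with probability $e^{-n}$. ∎
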